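\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\conv}{\operatorname{conv}}

\title{A short convergence proof for enhanced SDDP\\ and Adaptive Benders decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mazzi, McKinnon and Zhang solve stochastic programs with block-separable multistage
recourse by running a deterministic SDDP method inside Adaptive Benders decomposition, and
show that both levels reach their tolerances in finitely many iterations. This paper gives a
shorter proof. Apart from finitely many exceptions, an iteration moves a bounding envelope
by a fixed amount at some point. This cannot go on for ever, because the envelopes converge
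uniformly by Dini's theorem. The argument (1) needs no packing of trial points, no
convergent subsequence and no propagation of errors through the stages, (2) needs no bound
on the slopes of the SDDP cuts, and (3) halves the tolerance required in the Benders method.
\end{abstract}

\section{Introduction}\label{sec:intro}

We consider the problem
\[
\mathbf{MP}:\qquad \min_{\mathbf x\in\mathcal X}\ f(\mathbf x)+\sum_{i\in\mathcal I}\pi_i\,g(x_i).
\]
Here $\mathcal X$ is compact, $\mathcal I$ is finite, each $x_i$ consists of some coordinates
of $\mathbf x$, and $\pi_i>0$ (terms of weight zero are dropped). The number $g(x)$ is the
optimal expected cost of a stochastic linear program with $D\ge2$ stages, whose right-hand
sides depend on $x$ and on a finite Markov chain.

Mazzi, McKinnon and Zhang \cite{MMZ} prove three convergence theorems for this problem.
Their Theorems 1 and 2 state that a basic and an enhanced form of stochastic dual dynamic
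programming (SDDP) enclose $g(x)$ in an interval of any prescribed length $\delta>0$ after
finitely many iterations. Their Theorem 3 states that the outer Benders method then solves
$\mathbf{MP}$ to any accuracy $\epsilon>2\delta\sum_i\pi_i$. We prove all three, with the
same numbering.

\subsection{Prior work}

SDDP is due to Pereira and Pinto \cite{PP}. Upper envelopes were used by Philpott, de Matos
and Finardi \cite{PMF}, and the rule that sends the forward pass to the largest gap by
Baucke, Downward and Zakeri \cite{BDZ}. We know of four kinds of convergence proof for such
methods.

The first counts the possible cuts, stage by stage \cite{PG}. It needs extreme-point dual
solutions, which \cite{MMZ} does not require. The second keeps a set of certified trial
points and shows that they are well separated in a compact set \cite{Lan,ZS}. This is the
route of \cite{MMZ}. The third passes to the limit \cite{GLP,ACT}. In the version of Akian,
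Chancelier and Tran \cite{ACT}, which generalises \cite{BDZ}, one obtains common Lipschitz
constants for the approximations, applies the Arzel\`a--Ascoli theorem, extracts convergent
subsequences of states and controls, and shows by backward induction that the limiting gap
vanishes. The fourth, due to Lecl\`ere \cite{Lec} for randomly sampled passes, turns the
improvement at a trial point into an increase of a bounded integral. The last three kinds
all rest on a uniform Lipschitz bound for the cuts, which has to be assumed or proved
separately.

Our proof is closest to \cite{GLP,ACT}, from which we take the use of uniform convergence,
and it shares with \cite{Lec} the principle that bounded monotone approximations cannot keep
improving. The observation that stage-dependent thresholds force progress at the last node of
a pass goes back to Smith and Simmons \cite{SS}, where the search tree is finite. It also
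underlies Lemmas 7 and 9 of \cite{MMZ}. Finally, we use the fact, due to Gale, Klee and
Rockafellar \cite{GKR}, that a real convex function on a polytope is upper semicontinuous.
We prove what we need of all these. The only results quoted are textbook facts on linear
programs and polyhedra, and Dini's theorem.

\subsection{Contributions}

We observe that (1) progress at the last node already contradicts uniform convergence, so
the limit need not be identified and trial points need not be compared with one another, and
(2) on a polytope the lower envelopes converge uniformly however steep the cuts are.
Lemma~\ref{lem:dini} and the proof of Theorem~\ref{thm:basic} thus replace Definition 1,
Lemma 2(iii) and Lemmas 6--10 of \cite{MMZ}. The second observation also closes a gap: the
bound on cut slopes used in \cite{MMZ} does not follow from the assumptions made there
(Example~\ref{ex:slope}). The same lemma gives the Benders theorem for all
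$\epsilon>\delta\sum_i\pi_i$. Like the theorems of \cite{MMZ}, and unlike those of
\cite{Lan,ZS,Lec}, ours contain no iteration count.

\subsection{Paper structure}

Section~\ref{sec:model} fixes the model. Sections~\ref{sec:basic}, \ref{sec:enh}
and~\ref{sec:benders} treat basic SDDP, enhanced SDDP and Adaptive Benders decomposition.
Section~\ref{sec:ex} has two examples on the hypotheses, and Section~\ref{sec:concl}
concludes.

\section{Problem modification and assumptions}\label{sec:model}

\subsection{Problem modification}

At iteration $w$ the Benders method replaces each copy of $g$ by a maximum $\beta_i^w$ of
finitely many affine functions, and solves
\[
\mathbf{RMP}:\qquad \min_{\mathbf x\in\mathcal X}\ f(\mathbf x)+\sum_{i\in\mathcal I}\pi_i\,\beta_i^w(x_i).
\]

To describe $g(x)$, fix $x$. Let $\mathcal M$ be the finite set of Markov states and $\Omega$
the finite set of scenarios, with probabilities $\pi^\omega>0$. A \emph{node} $a=(d,l,m)$ of
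stage $d\ge2$ stands for the transition from state $l$ to state $m$. The nodes of stage 1 are
the \emph{roots} $(1,0,m)$, one for each state of initial probability $\pi_1^m>0$. Each node
carries data $b_a=(b_a^\omega)_{\omega\in\Omega}$. An \emph{arc} $e$ leads from $(d,l,m)$ to
$(d+1,m,n)$ whenever the transition probability $p_e=\pi_{d+1}^{mn}$ is positive. The set of
arcs leaving $a$ is $E(a)$. It is empty at stage $D$.

For a family $F=(F_e)$ of functions indexed by the arcs, a node $a$ of stage $d$ and an
\emph{input} $z$, put
\begin{equation}\label{eq:T}
\begin{aligned}
T_aF(z)=\min_{y=(y^\omega)\in\mathcal Y_d}\quad&
 \sum_{\omega\in\Omega}\pi^\omega\Big(c_d^\top y^\omega+\sum_{e\in E(a)}p_e\,F_e(y^\omega)\Big)\\
\text{s.t.}\quad& A_dy^\omega\le x^\top B_db_a^\omega+C_dz,\qquad\omega\in\Omega .
\end{aligned}
\end{equation}
The vector $x^\top B_db$ is bilinear in $(x,b)$, and the polyhedron $\mathcal Y_d$ may couple
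the scenarios. The input of a root is $0$. Clearly $T_aF$ is nondecreasing in $F$.

The value functions are defined backwards by $V_a=T_aV$, where $V_e$ means $V_{a'}$ if $e$
enters $a'$. Then $g(x)=\sum_m\pi_1^mV_{(1,0,m)}(0)$. Unrolling the recursion gives a single
linear program with $z$ on the right-hand side, so $V_a$ is convex. For the same reason $g$
is convex and polyhedral.

\subsection{Assumptions}

Let $Z_0=\{0\}$, and let $Z_d$ be the union over $\omega$ of the projections
$\{y^\omega:y\in\mathcal Y_d\}$. Write $\|\cdot\|$ for the $\ell_1$ norm. For each stage $d$
and each node $a$ of that stage, we assume the following.
\begin{enumerate}[label=(A\arabic*)]
\item $\mathcal Y_d$ is bounded, so that $Z_d$ is a finite union of polytopes.
\item The constraints of \eqref{eq:T} are feasible for every $z\in Z_{d-1}$.
\item $V_a(z)\le V_a(z')+M_y\|z-z'\|$ for $z\in Z_{d-1}$ and $z'\in\conv Z_{d-1}$.
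\end{enumerate}
These are the hypotheses of \cite{MMZ}. The first is the compactness used in its Lemma 6,
the second is relatively complete recourse, and the third follows from its bound $M_y$ on
the subgradients of $V_a$.

\section{SDDP algorithm with valid bounds and a path search rule}\label{sec:basic}

\subsection{Bounding envelopes}

Each arc $e$ holds finitely many affine functions $\ell_s$, called \emph{cuts}, and finitely
many \emph{points} $(z_s,u_s)$. They define the envelopes and the gap
\begin{equation}\label{eq:env}
L_e(z)=\max_s\ell_s(z),\qquad
U_e(z)=\min_\mu\Big\{\sum_s\mu_su_s+M_y\Big\|z-\sum_s\mu_sz_s\Big\|\Big\},\qquad
G_e=U_e-L_e,
\end{equation}
where $\mu$ runs over probability vectors. At the start there are no points, and
$U_e=+\infty$. So that the first linear programs have solutions, each arc starts with at
least one cut below $V_e$. A small enough constant will do.

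Let $e$ enter a node $a$ of stage $d$, and let $z\in Z_{d-1}$. To \emph{update $e$ at $z$} is
to solve the linear programs $T_aL(z)$ and $T_aU(z)$, called LP and UP in \cite{MMZ}, and to
add two items to $e$. One is the cut given by any optimal dual solution of LP, which is an
affine minorant of $T_aL$ that is exact at $z$. The other is the point $(z,T_aU(z))$, if this
value is finite. Three properties can be read off \eqref{eq:env}.
\begin{enumerate}[label=(P\arabic*)]
\item $L_e$ is continuous and convex. Once $e$ has a point, $U_e$ is finite and $M_y$-Lipschitz.
\item New cuts can only raise $L_e$, and new points can only lower $U_e$.
\item After an update of $e$ at $z$, we have $L_e(z)\ge T_aL(z)$ and $U_e(z)\le T_aU(z)$.
\end{enumerate}

\begin{lemma}\label{lem:valid}
At all times $L_e\le V_e\le U_e$ on $Z_d$ for every arc $e$ leaving stage $d$, and
$T_aL\le V_a\le T_aU$ for every node $a$.
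\end{lemma}

\begin{proof}
The first claim holds at the start, and it implies the second because $T_a$ is monotone. If
it holds before an update, the new cut therefore lies below $V_e$ and the new point satisfies
$u_s\ge V_e(z_s)$. For any $\mu$, with $z'=\sum_s\mu_sz_s$, convexity and (A3) give
\[
\sum_s\mu_su_s+M_y\|z-z'\|\ \ge\ V_e(z')+M_y\|z-z'\|\ \ge\ V_e(z).
\]
So the first claim holds after the update.
\end{proof}

\subsection{SDDP algorithm}

Given $\delta>0$, put $\eta=\delta/(D-1)$ and $\tau_d=(D-d)\eta$, so that $\tau_1=\delta$ and
$\tau_D=0$. In our notation, Algorithm 1 of \cite{MMZ} reads as follows. Ties are broken
arbitrarily.

\begin{algo}[Basic SDDP]\label{alg:basic}
Give every root the bounds $-\infty$ and $+\infty$, and repeat these steps.
\begin{enumerate}
\item Start at a root whose bounds are farthest apart.
\item \emph{Forward pass.} At a node $a$ of stage $d$ with input $z$, take any minimiser $y$
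of $T_aL(z)$. End the pass if $G_e(y^\omega)\le\tau_d$ for all $e\in E(a)$ and
$\omega\in\Omega$, as is always the case at stage $D$. Otherwise choose $(e,\omega)$ with the
largest $G_e(y^\omega)$, and move along $e$ with input $y^\omega$.
\item \emph{Backward pass.} Update each traversed arc at the input it carried, last arc first.
\item Give the starting root $a$ the bounds $T_aL(0)$ and $T_aU(0)$. Let $\underline\theta$
and $\overline\theta$ be the averages of the lower and of the upper root bounds, with weights
$\pi_1^m$. Stop if $\overline\theta-\underline\theta\le\delta$.
\end{enumerate}
\end{algo}

\subsubsection*{Convergence proof of the basic SDDP algorithm}

Dini's theorem \cite[Theorem 7.13]{Rudin} states that a monotone sequence of continuous real
functions on a compact set converges uniformly if it has a continuous pointwise limit.

\begin{lemma}\label{lem:dini}
Let $h_1,h_2,\dots$ be a monotone, pointwise bounded sequence of continuous functions on a
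compact set $P$. It converges uniformly if
\begin{enumerate}[label=(\roman*)]
\item the $h_k$ have a common Lipschitz constant, or
\item $P$ is a polytope, the $h_k$ are convex, and $h_1\le h_2\le\cdots$.
\end{enumerate}
\end{lemma}

\begin{proof}
We show that the limit $h$ is continuous. In case (i) it is Lipschitz. In case (ii) it is a
supremum of continuous convex functions, hence lower semicontinuous and convex. In particular
it is at most its largest value $C$ at a vertex. Fix $z\in P$ and $t\in(0,1)$. If $z'\in P$ is
close enough to $z$, then $v=z+(z'-z)/t$ lies in $P$: the inequalities of $P$ that are tight
at $z$ hold at $v$ because they hold at $z'$, and the others hold because $v$ is close to $z$.
Since $z'=(1-t)z+tv$, we get $h(z')\le(1-t)h(z)+tC$. As $t$ is arbitrary, $h$ is also upper
semicontinuous.
\end{proof}

\begin{theorem}\label{thm:basic}
For every $\delta>0$, Algorithm~\ref{alg:basic} stops after finitely many iterations, and then
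$\underline\theta\le g(x)\le\overline\theta\le\underline\theta+\delta$.
\end{theorem}

\begin{proof}
The bounds are valid by Lemma~\ref{lem:valid}. Suppose that a forward pass ends at a node $a$
of stage $d$, with input $z$ and minimiser $y$. Since $y$ is also feasible in $T_aU(z)$,
\begin{equation}\label{eq:step}
T_aU(z)-T_aL(z)\ \le\ \sum_{\omega\in\Omega}\pi^\omega\sum_{e\in E(a)}p_e\,G_e(y^\omega)\ \le\ \tau_d .
\end{equation}

If $d=1$, the bounds of the root $a$ are within $\delta$ from now on. It is never chosen
again, because some root has bounds more than $\delta$ apart as long as the algorithm runs.
So this case occurs at most once per root.

If $d>1$, the pass entered $a$ along an arc $e$ with $G_e(z)>\tau_{d-1}=\tau_d+\eta$. After
the update, $G_e(z)\le\tau_d$ by \eqref{eq:step} and (P3). So \emph{the iteration lowers $G_e$
by more than $\eta$ at a point of $Z_{d-1}$}.

In an infinite run this would happen infinitely often to one arc $e$. From the first such
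time on, $U_e$ is finite. By (P1), (P2) and $L_e\le U_e$, Lemma~\ref{lem:dini} applies to the
successive functions $U_e$ and $L_e$ on each of the finitely many polytopes that make up
$Z_{d-1}$. Hence $G_e$ converges uniformly on $Z_{d-1}$, and its change in one iteration is
eventually below $\eta$ everywhere on that set. This is a contradiction.
\end{proof}

\section{Enhanced SDDP algorithm}\label{sec:enh}

\subsection{Bounding envelopes}

The enhanced method shares information between nodes by treating their data as a variable.
Write $T_aF(z,b)$ for \eqref{eq:T} with $b$ in place of $b_a$, and put $V_a(z,b)=T_aV(z,b)$.
For $a=(d,l,m)$ this function does not depend on $l$. Since $x$ is fixed, the right-hand side
is linear in $(z,b)$, so the function is jointly convex.

All nodes with the same $(d,m)$ now use one \emph{pool} of cuts $\ell_s(z,b)$ and points
$(z_s,b_s,u_s)$, initialised as before. An arc $e$ entering such a node $a$ has the envelopes
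\begin{equation}\label{eq:env2}
\begin{aligned}
L_e(z)&=\max_s\ell_s(z,b_a),\\
U_e(z)&=\min_\mu\Big\{\sum_s\mu_su_s+M_y\Big\|z-\sum_s\mu_sz_s\Big\|
        +M_b\Big\|b_a-\sum_s\mu_sb_s\Big\|\Big\}.
\end{aligned}
\end{equation}
The constant $M_b$, left implicit in \cite{MMZ}, is for $b$ what $M_y$ is for $z$. That is,
(A3) now reads
\begin{equation}\label{eq:A3}
V_a(z,b_a)\le V_a(z',b')+M_y\|z-z'\|+M_b\|b_a-b'\|,
\end{equation}
with $z,z'$ as before and $b'$ any convex combination of the data of the nodes in the pool.

An update for the node $a$ at $z$ adds to the pool the affine minorant of
$T_aL(\cdot,\cdot)$ given by an optimal dual solution at $(z,b_a)$. It also adds the point
$(z,b_a,T_aU(z))$, if this value is finite.

\begin{lemma}\label{lem:pool}
Properties (P1)--(P3) and Lemma~\ref{lem:valid} hold for the envelopes \eqref{eq:env2}.
\end{lemma}

\begin{proof}
(P1) and (P2) are clear from \eqref{eq:env2}. For (P3), the new cut is exact at $(z,b_a)$, and
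putting all the weight on the new point makes both norms vanish. Suppose the envelopes are
valid before an update. By monotonicity of $T_a$, the new cut lies below the function
$V_a(\cdot,\cdot)$ common to the pool, and the new point satisfies $u_s\ge V_a(z_s,b_s)$. With
$(z',b')=\sum_s\mu_s(z_s,b_s)$, joint convexity gives $\sum_s\mu_su_s\ge V_a(z',b')$, and
\eqref{eq:A3} then gives $U_e\ge V_e$ for every arc that uses the pool.
\end{proof}

\subsection{Enhanced SDDP algorithm}

\begin{algo}[Enhanced SDDP; Algorithm 2 of \cite{MMZ}]\label{alg:enh}
Run Algorithm~\ref{alg:basic} with the envelopes \eqref{eq:env2} and two changes. If the
forward pass visited $(d,l,m)$, $d\ge2$, with input $z$, the backward pass makes an update at
$z$ for every node $(d,l,n)$, $n\in\mathcal M$. In step 4 the bounds of all roots are
recomputed.
\end{algo}

\subsubsection*{Convergence proof of the enhanced SDDP algorithm}

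\begin{theorem}\label{thm:enh}
For every $\delta>0$, Algorithm~\ref{alg:enh} stops after finitely many iterations, and then
$\underline\theta\le g(x)\le\overline\theta\le\underline\theta+\delta$.
\end{theorem}

\begin{proof}
Of the envelopes, the proof of Theorem~\ref{thm:basic} uses only (P1)--(P3) and
Lemma~\ref{lem:valid}, which Lemma~\ref{lem:pool} supplies. Of the updates, it uses only those
of the last traversed arc and of the starting root. Both are still made, and by (P2) the
additional ones cannot widen any gap. So that proof applies word for word.
\end{proof}

\begin{remark}\label{rem:x}
The cuts of \cite{MMZ} also carry a term $\lambda^\top(x-x_s)$ for use in the master problem.
It vanishes for cuts made at the current $x$, and cuts kept from earlier runs count as initial
cuts. Some care is needed when $x$ varies: as $x^\top B_db$ is bilinear, a cut linearised in
both $x$ and $b$ need not stay valid when both change. It suffices to store each dual cut as
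an affine function of $x$ and of the right-hand side $r$ of \eqref{eq:T}, and to substitute
$r^\omega=x^\top B_db_a^\omega+C_dz$ when it is used at $a$. The result is affine in $(x,z)$,
and the proof of Lemma~\ref{lem:valid} shows that it is valid for all $x$ if the initial cuts
are. Nothing changes at the current $x$, and the weighted root cuts give an affine minorant of
$g$ with value $\underline\theta$ there.
\end{remark}

\section{Adaptive Benders decomposition}\label{sec:benders}

Let $K$ be the compact set $\{x_i:\mathbf x\in\mathcal X,\ i\in\mathcal I\}$. A \emph{solve}
at $x\in K$ returns a cut $\ell$ and a number $u$ with
\[
\ell\le g\ \text{ on }K,\qquad g(x)\le u\le\ell(x)+\delta .
\]
Theorem~\ref{thm:enh} and Remark~\ref{rem:x} provide such a pair in finite time. As in
\cite[Section 5]{MMZ}, we assume that $\mathbf{RMP}$ attains its minimum and that the slopes of
these Benders cuts have norm at most a constant $\alpha_x$. A solve is \emph{exact} if
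$\ell(x)=u=g(x)$ and the slope of $\ell$ is a subgradient of $g$ at $x$.

The adaptive oracles of \cite{MGMS} give bounds at a new point from stored solves. In the
present setting the lower oracle returns the stored cut that is highest at that point. We
write $H$ for the maximum of the stored cuts. Of the upper oracle we use only that its value
is at least $g$.

\subsection{Adaptive Benders decomposition algorithm}

The method is described in two ways in \cite{MMZ}. In the convergence proof, every
subproblem is resolved to within $\delta$ in every iteration. In the pseudocode, solves are
exact, and they are broken off as soon as one improves on the lower oracle. A parameter
$\gamma\in[0,\infty]$ lets us cover both.

\begin{algo}[Adaptive Benders decomposition]\label{alg:benders}
Make one solve, store it, and take its cut as $\beta_i^1$ for every $i$. Put
$\mathrm{UB}^0=+\infty$. For $w=1,2,\dots$ do the following.
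\begin{enumerate}
\item Solve $\mathbf{RMP}$, with minimiser $\mathbf x^w$ and value $\mathrm{LB}^w$. For each
$i$, obtain a cut $\ell_i$ and an upper bound $u_i$ at $x_i^w$ from the oracles.
\item Solve subproblems at their points $x_i^w$, in any order and each at most once, and
replace $(\ell_i,u_i)$ by the result. Any result may be stored. This step ends either
\emph{normally}, with $u_i\le\ell_i(x_i^w)+\delta$ for all $i$, or \emph{early}, on storing a
cut that exceeds $H$ by more than $\gamma$ at the point of its solve.
\item Call the oracles again, and keep for each $i$ the better cut and the better upper bound
at $x_i^w$. Put $\beta_i^{w+1}=\max\{\beta_i^w,\ell_i\}$ and
$\mathrm{UB}^w=\min\{\mathrm{UB}^{w-1},\,f(\mathbf x^w)+\sum_i\pi_iu_i\}$.
\item Stop if $\mathrm{UB}^w-\mathrm{LB}^w\le\epsilon$.
\end{enumerate}
\end{algo}

The two versions in \cite{MMZ} are $\gamma=\infty$, and $\gamma=0$ with exact solves.

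\subsubsection*{Convergence proof of the Adaptive Benders decomposition}

\begin{theorem}\label{thm:benders}
Let $\epsilon>\delta\sum_i\pi_i$. Suppose that $0<\gamma\le\infty$, or that $\gamma=0$ and the
solves are exact. Then Algorithm~\ref{alg:benders} stops after finitely many iterations, and
the iterate that gives the final upper bound is $\epsilon$-optimal for $\mathbf{MP}$.
\end{theorem}

\begin{proof}
The last claim holds because $\beta_i^w\le g$ on $K$ and $u_i\ge g(x_i^w)$. Suppose that the
run is infinite. The functions $\beta_i^w$ increase with $w$, are $\alpha_x$-Lipschitz and lie
below $g$ on $K$. By Lemma~\ref{lem:dini} they converge uniformly on $K$, and so do the
successive functions $H$. If step 2 ends normally in iteration $w$, then
\[
\mathrm{UB}^w-\mathrm{LB}^w\le\sum_i\pi_i\big(u_i-\beta_i^w(x_i^w)\big)
\le\delta\sum_i\pi_i+\sum_i\pi_i\big(\beta_i^{w+1}-\beta_i^w\big)(x_i^w),
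\]
which is less than $\epsilon$ for large $w$. So in all late iterations step 2 ends early, and
raises $H$ by more than $\gamma$ somewhere on $K$. For $\gamma>0$ this contradicts uniform
convergence.

For $\gamma=0$ and exact solves, recall that the epigraph of $g$ is a polyhedron. An exact cut
at $x$ supports it, and so is tight on the whole face that has $(x,g(x))$ in its relative
interior. Once this cut is stored, $H=g$ on the projection of that face. Each of the finitely
many faces therefore causes at most one early ending, which is again a contradiction.
\end{proof}

\section{Examples}\label{sec:ex}

Neither example is used in the proofs.

\begin{example}[Cuts can be steeper than $M_y$]\label{ex:slope}
Take three stages and one scenario. The first two stages are deterministic and cost nothing,
with $y_1\in[0,1]$, $y_2\in[-20,20]$ and the constraint $y_2=10y_1$. Two equally likely last
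nodes have the values $|y_2+30|$ and $|y_2-30|$. The second-stage value is constant near
$[0,1]$, so all subgradients of the value functions at feasible inputs are bounded by $M_y=1$.
Start Algorithm~\ref{alg:basic} with zero cuts. Its first backward pass treats only one of the
two last nodes, and then produces the cut $15\pm5y_1$. So the bound $M_y$ on cut slopes,
invoked in the proof of \cite[Lemma 2(iii)]{MMZ}, is an additional hypothesis there.
Theorems~\ref{thm:basic} and~\ref{thm:enh} do not need it.
\end{example}

\begin{example}[The two Benders versions cannot be mixed freely]\label{ex:mix}
Let $\gamma=0$, and suppose that solves are only known to be $\delta$-accurate. Take
$\delta=1$, $f=0$, $g(x)=\max\{1-x,0\}$, $\mathcal X=\{(2,10,10)\}$ and $\pi=(1,0.1,0.1)$.
Start with an exact solve at $0$. Let the $w$th solve at $2$ return $u=0$ and the cut
$(1-t_w)(1-x)$, where $0<t_1<t_2<\dots<0.1$. As $g$ is nonincreasing, the upper oracle may
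return $1$ at all three points at first, and $0$ after the first solve at $2$. The first
subproblem then always has the largest weighted gap, so the rule of \cite{MMZ} selects it, and
its solve always ends step 2 early. We have $\mathrm{UB}^w\ge0$ and
$\mathrm{LB}^w\le-0.9\cdot2.8=-2.52$ for all $w$. The method never stops for $\epsilon=2.5$,
although $2\delta\sum_i\pi_i=2.4$. So Theorem~\ref{thm:benders} does not extend to the one
combination that it omits.
\end{example}

\section{Conclusions}\label{sec:concl}

The convergence theorems of \cite{MMZ} follow from one fact: a uniformly convergent sequence
of envelopes cannot keep moving by a fixed amount. The thresholds of the forward pass supply
the movement, and Dini's theorem supplies the uniform convergence. Since the decisions lie in
polytopes, the SDDP cuts may come from arbitrary optimal dual solutions. The proof also uses
the path rule only through the inequality $G_e(y^\omega)>\tau_d$, so the forward pass may
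follow any pair $(e,\omega)$ that satisfies it.

\end{document}
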